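\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf Tridiagonal random matrices:\\[3pt]
Gaussian fluctuations from one cumulant identity}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\small{\bf Abstract.} We give a short proof of Zhang's central limit
theorem for the traces of powers of a tridiagonal random matrix. The
matrix has independent rows or satisfies one of two symmetric
independence assumptions. Its rows, after centring and scaling by powers
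of the index, converge in law and have bounded moments of all orders.
One identity for joint cumulants yields the Gaussian limit and its
covariance, in every dimension and in both scaling regimes, without
using another central limit theorem. When the scaled rows have a
deterministic leading term and lower-order noise, we also obtain the
covariance in closed form. If the diagonal is a function of the adjacent
off-diagonal entries and the growth exponent is positive, we require a
compatibility condition. An example shows that the theorem is false
there without one.
\end{quote}

\section{Introduction}

The subject of this note is the matrix
\begin{equation}\label{Q}
Q_n=\begin{pmatrix}
d_1&b_1&&\\
a_1&d_2&\ddots&\\
&\ddots&\ddots&b_{n-1}\\
&&a_{n-1}&d_n
\end{pmatrix},
\end{equation}
where $(a_i)$, $(d_i)$, $(b_i)$ are infinite sequences of real random
variables and $a_0=0$.

Matrices of this shape describe the Anderson model \cite{PF}, its
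non-Hermitian variant due to Hatano and Nelson \cite{GK}, and birth-death
chains in a random environment \cite{BCC}. They also realize the
$\beta$-Hermite ensemble \cite{DE02}, in which $a_i=b_i$ grows like
$\sqrt i$.

The fluctuations of $\Tr Q_n^k$ have been approached in several ways.
Dumitriu and Edelman \cite{DE06} treated the $\beta$-Hermite ensemble by
expanding around a deterministic matrix. Popescu \cite{P} handled
symmetric matrices with independent entries by computing moments and
counting level crossings of paths. For the same kind of matrices, Trinh
\cite{T} gave a criterion based on the martingale central limit theorem.
Zhang \cite[Theorems 3.2 and 3.3]{Z} allowed non-symmetric matrices and
dependent entries. His proof sorts circuits into types, replaces the
trace by an $m$-dependent sum, cuts that sum into large and small blocks,
and applies Lyapunov's theorem. Further computations then deal with
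vectors of traces and with the second scaling regime. The blocking step
can be replaced by a central limit theorem for $m$-dependent variables
\cite{HR,J21}, but the proofs in those papers rest in turn on blocks or
on martingales.

We prove Zhang's two theorems together, under his assumptions (H.1) and
(H.2), with one necessary correction. When $d_i=f(a_{i-1},a_i)$ and the
growth exponent is positive, these assumptions do not force the variance
to converge. In that case alone we add a condition (C). In one regime it
is presupposed by his covariance formula, and in the other it is a
special case of his conclusion. The estimate that gives normality does
not use (C).

The proof rests on one observation. The joint cumulant of the weights of
$p$ circuits vanishes as soon as an unvisited vertex separates them. Up
to translation only finitely many configurations remain, and each has
about $n$ translates. Thus the $p$-th cumulant of the normalized traces
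is $n^{1-p/2}$ times an average of bounded terms; see \eqref{key}. For
$p\ge3$ it tends to zero, and for $p=2$ the average is the covariance.

The ingredients are classical. Bounding cumulants by counting connected
configurations is the dependency graph method of Janson \cite{J88}.
Translating paths and taking weighted averages comes from \cite{P},
linearizing in the noise from \cite{DE06}, and the local sums $X_{k,i}$
from \cite{P,Z}. Our contribution is to combine them so that a single
calculation does the work, together with the general formula
\eqref{closed} and the counterexample.

Section \ref{pre} recalls circuits and cumulants. Section \ref{clt}
states and proves the results and applies them to the models above.
Section \ref{dis} contains some comments, and the Appendix gives the
counterexample.

\medskip
{\it Notations.} We write $[x]$ for the integer part of $x$ and
$\|\cdot\|_p$ for the $L^p$ norm. Implied constants may depend on
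anything except the indices $i$ and $n$.

\section{Preliminaries}\label{pre}

Let $R_i=(a_{i-1},d_i,b_i)$ be the $i$-th row. We label the coordinates
of a vector in $\R^3$ by $-1,0,1$, so that $R_i(e)$ is the matrix entry
in position $(i,i+e)$.

A {\it circuit} of length $k$ is a sequence
$\pi=(\pi_1,\dots,\pi_k)\in\Z^k$ whose steps $e_s=\pi_{s+1}-\pi_s$ lie in
$\{-1,0,1\}$, where $\pi_{k+1}=\pi_1$. Its translate by $i$ is written
$\pi+i$. If its vertices are positive, its weight is
$Q_\pi=\prod_{s=1}^kR_{\pi_s}(e_s)$. Matrix multiplication gives
\begin{equation}\label{trace}
\Tr Q_n^k=\sum_{\pi\subset[1,n]}Q_\pi ,
\end{equation}
a sum over circuits of length $k$. The covariances will be expressed
through the total weight of those with leftmost vertex $i$,
\begin{equation}\label{X}
X_{k,i}=\sum_{\min\pi=i}Q_\pi=F_k(R_i,\dots,R_{i+[k/2]}).
\end{equation}
Here $F_k$ is a homogeneous polynomial of degree $k$ that does not depend
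on $i$. A circuit with a given leftmost vertex is determined by its
steps, so for $u=(x,y,z)$,
\begin{equation}\label{mu}
\mu_k(u):=F_k(u,\dots,u)
=\sum_{q=0}^{[k/2]}\frac{k!}{q!\,q!\,(k-2q)!}\,(xz)^qy^{k-2q}.
\end{equation}

For random variables with moments of all orders, the joint cumulant
$\kappa(U_1,\dots,U_p)$ is the coefficient of $t_1\cdots t_p$ in the
formal series $\log\E\exp(\sum_st_sU_s)$. In particular
$\kappa(U_1,U_2)=\Cov(U_1,U_2)$. We use three textbook facts.

\begin{enumerate}
\item[(K1)] $\kappa$ is multilinear, and
$|\kappa(U_1,\dots,U_p)|\le C_p\prod_s\|U_s\|_p$. Indeed, expanding the
logarithm gives a fixed linear combination of the products
$\prod_B\E\prod_{s\in B}U_s$, where $B$ runs over the parts of a
partition of $\{1,\dots,p\}$.

\item[(K2)] $\kappa$ vanishes if its arguments split into two nonempty
independent families, since the logarithm then splits into a sum. Hence,
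for $p\ge2$, adding constants to the $U_s$ does not change $\kappa$.

\item[(K3)] Centred random vectors converge in law to the possibly
degenerate Gaussian $N(0,\Lambda)$ if their covariance matrices tend to
$\Lambda$ and all joint cumulants of order at least three of their
coordinates tend to zero. Since moments are polynomials in cumulants,
this is the method of moments \cite[Theorems 29.4 and 30.2]{B}.
\end{enumerate}

\section{Gaussian fluctuations}\label{clt}

\subsection{Main results}

The following two assumptions are those of \cite{Z}.

\begin{enumerate}
\item[(H.1)] One of the following holds.
\begin{enumerate}
\item[(a)] The rows $R_i$ are independent.
\item[(b)] $a_i=b_i$, and all the $a_i$ and $d_i$ are independent.
\item[(c)] $a_i=b_i$, the $a_i$ are independent, and
$d_i=f(a_{i-1},a_i)$ with $f$ continuous.
\end{enumerate}

\item[(H.2)] There are constants $0\le\ve\le\alpha$ and $v=(a,d,b)$ such
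that
\[
R_i=i^\alpha v+i^{\alpha-\ve}W_i,
\]
where $W_i=(\eta_{i-1},\zeta_i,\xi_i)$ converges in law to
$W=(\eta,\zeta,\xi)$ and $\sup_i\E|W_i|^q<\infty$ for every $q\ge1$.
\end{enumerate}

In each case of (H.1),
\begin{equation}\label{gap}
(R_i)_{i<j}\ \text{ is independent of }\ (R_i)_{i>j}
\qquad\text{for every }j.
\end{equation}
Put $m_k=[k/2]$ in case (a), $m_k=[k/2]+1$ in cases (b) and (c), and
$m_{kl}=\max(m_k,m_l)$. By \eqref{X}, the variables $X_{k,i}$ and
$X_{l,i+h}$ are independent when $|h|>m_{kl}$. Define
\[
T_{k,n}=n^{-(\alpha k-\ve+1/2)}\big(\Tr Q_n^k-\E\Tr Q_n^k\big)
\]
and, whenever the limit exists,
\begin{equation}\label{sigma}
\sigma_{k,l}(h)=\lim_{i\to\infty}
i^{-(\alpha(k+l)-2\ve)}\Cov(X_{k,i},X_{l,i+h}).
\end{equation}

\begin{theorem}\label{A}
Assume {\rm(H.1)} and {\rm(H.2)}. Every joint cumulant of order $p\ge2$
of the $T_{k,n}$ is $O(n^{1-p/2})$. If the limits \eqref{sigma} exist for
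all $k,l\in\{k_1,\dots,k_r\}$ and all $h$, then
\begin{equation}\label{limit}
(T_{k_1,n},\dots,T_{k_r,n})\overset{d}{\longrightarrow}
N\big(0,(\Lambda(k_s,k_t))_{s,t\le r}\big),
\end{equation}
where
\begin{equation}\label{Lambda}
\Lambda(k,l)=\frac1{\alpha(k+l)+1-2\ve}\sum_{|h|\le m_{kl}}\sigma_{k,l}(h).
\end{equation}
\end{theorem}

The second theorem supplies the limits \eqref{sigma}. Only in case (c)
with $\alpha>0$ does it need a further condition.

\begin{enumerate}
\item[(C)] If $\ve=0$, then $d+\zeta=g(a+\eta,b+\xi)$ a.s.\ for some
Borel function $g$. If $\ve>0$, then $\Cov(\zeta_i,\zeta_{i+1})$
converges.
\end{enumerate}
In case (c) with $\alpha=0$ this holds automatically with $g=f$, because
the graph of $f$ is closed.

\begin{theorem}\label{B}
Assume {\rm(H.1)} and {\rm(H.2)}, and in case {\rm(c)} with $\alpha>0$
also {\rm(C)}. Then all the limits \eqref{sigma} exist, so \eqref{limit}
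holds for all $k_1,\dots,k_r\ge1$. Moreover:

{\rm(i)} Let $\ve=0$. There is a sequence of rows $(R_j^*)_{j\in\Z}$,
unique in law, such that each $R_j^*$ is distributed as $v+W$ and the
same case of {\rm(H.1)} holds, with $g$ in place of $f$. Setting
$Z_{k,j}=F_k(R_j^*,\dots,R^*_{j+[k/2]})$, we have
\[
\sigma_{k,l}(h)=\Cov(Z_{k,1},Z_{l,1+h}).
\]

{\rm(ii)} Let $0<\ve\le\alpha$. The $3\times3$ matrices
$C_h=\lim_i\Cov(W_i,W_{i+h})$ exist, and with $\Sigma=C_{-1}+C_0+C_1$,
\begin{equation}\label{closed}
\Lambda(k,l)=\frac{\nabla\mu_k(v)^{\mathsf T}\,\Sigma\,\nabla\mu_l(v)}
{\alpha(k+l)+1-2\ve}.
\end{equation}
\end{theorem}

\begin{remark}
Our $X_{k,i}$ and $Z_{k,j}$ are those of \cite{Z}, where circuits of equal
type are collected. In the notation used there, $D_k=\Lambda(k,k)$ and
$\sigma_{k,l}(1+h,1)=\sigma_{k,l}(-h)=\sigma_{l,k}(h)$. Thus
\eqref{limit} and \eqref{Lambda} give both parts of \cite[Theorem 3.2]{Z}
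when $\ve=0$, and both parts of \cite[Theorem 3.3]{Z} when $\ve>0$. The
closed form \eqref{closed} does not appear there.
\end{remark}

\begin{remark}
Condition (C) is not listed in \cite{Z}, but it costs no generality. For
$\ve=0$, the covariance there is defined through rows that have the
limiting law and again satisfy (c). Such rows exist only if (C) holds.
For $\ve>0$, since $X_{1,i}=d_i$, condition (C) says exactly that
$\sigma_{1,1}(1)$ exists, which is part of the conclusion. The Appendix
shows that without (C) even $T_{1,n}$ may fail to converge in law.
\end{remark}

\subsection{Proof of Theorem \ref{A}}

{\it One circuit.} Fix a circuit $\pi$ of length $k$. By (H.2),
\[
Q_{\pi+i}=\prod_{s=1}^k\Big((i+\pi_s)^\alpha v(e_s)
+(i+\pi_s)^{\alpha-\ve}W_{i+\pi_s}(e_s)\Big).
\]
Multiply out. The term containing no $W$ is deterministic. Call the sum
of the other terms $i^{\alpha k-\ve}Y_{\pi,i}$. Then
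\begin{equation}\label{Y}
Y_{\pi,i}=\sum_{\emptyset\ne S\subset\{1,\dots,k\}}
(1+o(1))\,i^{-\ve(|S|-1)}
\prod_{s\in S}W_{i+\pi_s}(e_s)\prod_{s\notin S}v(e_s),
\end{equation}
where each $o(1)$ is deterministic. By H\"older's inequality, every
moment of $Y_{\pi,i}$ is bounded in $i$.

\medskip
{\it Several circuits.} Fix $p\ge2$ and lengths $k_1,\dots,k_p$, and put
$K=\sum_sk_s$ and $\gamma=\alpha K-p\ve\ge0$. By \eqref{trace} and (K1),
the joint cumulant of the $\Tr Q_n^{k_s}$ is the sum of
$\kappa(Q_{\pi^1},\dots,Q_{\pi^p})$ over all tuples of circuits in
$[1,n]$ with these lengths.

Call a tuple a {\it cluster} if the vertices it visits form an interval
of integers. In any other tuple, some unvisited vertex $j$ has circuits
on both sides of it, and no circuit can jump over $j$. Such a tuple
contributes zero, by \eqref{gap} and (K2).

Every cluster is a translate of exactly one cluster with $\min\pi^1=0$.
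The latter lie in $[-K,K]$, so they form a finite set $\mathcal C$.
Discarding constants by (K2) and normalizing, we obtain
\begin{equation}\label{key}
\boxed{\ \kappa(T_{k_1,n},\dots,T_{k_p,n})
=n^{1-p/2}\sum_{\mathcal C}\frac1n\sum_i\Big(\frac in\Big)^{\gamma}
\kappa(Y_{\pi^1,i},\dots,Y_{\pi^p,i}).\ }
\end{equation}
The inner sum is over those $i$ for which the translated cluster lies in
$[1,n]$. These all belong to $[1,n]$ and include every $i$ with
$K<i\le n-K$.

\medskip
{\it Conclusion.} The cumulants on the right of \eqref{key} are bounded,
by (K1). So the left side is $O(n^{1-p/2})$, and it tends to zero for
$p\ge3$.

For $p=2$, with lengths $k$ and $l$, we may restrict to $K<i\le n-K$ at a
cost of $O(1/n)$. Group the pairs by $h=\min\pi^2$ and recall that pairs
which are not clusters contribute zero. This gives
\[
\sum_{\mathcal C}\Cov(Y_{\pi^1,i},Y_{\pi^2,i})
=\sum_{|h|\le m_{kl}}i^{-\gamma}\Cov(X_{k,i},X_{l,i+h})
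\longrightarrow\sum_{|h|\le m_{kl}}\sigma_{k,l}(h)
\]
as $i\to\infty$. Since $n^{-1}\sum_{i\le n}(i/n)^\gamma\to1/(\gamma+1)$,
it follows that $\Cov(T_{k,n},T_{l,n})\to\Lambda(k,l)$. Now (K3) gives
\eqref{limit}. \qed

\subsection{Proof of Theorem \ref{B}}

(i) Put $R_j=0$ for $j\le0$ and consider the sequence
$(i^{-\alpha}R_{i+j})_{j\in\Z}$ as $i\to\infty$. Each of its terms
converges in law to $v+W$, so it is tight in $(\R^3)^{\Z}$. Any
subsequential limit inherits the independence in (H.1) and, in cases (b)
and (c), the symmetry. In case (c) it also satisfies the relation given
by $g$, which is a property of the law of a single row. These properties
determine the law of the limit. Hence the whole sequence converges in
law, and its limit is the required $(R_j^*)$.

By the homogeneity of $F_k$ and $F_l$,
\[
(i^{-\alpha k}X_{k,i},\,i^{-\alpha l}X_{l,i+h})
\overset{d}{\longrightarrow}(Z_{k,1},Z_{l,1+h}).
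\]
The left side is bounded in $L^4$, so the covariances converge too.

\medskip
(ii) By (H.2), $C_0$ is the covariance matrix of $W$. By \eqref{gap},
$C_h=0$ for $|h|\ge2$. In case (a), also $C_{\pm1}=0$. In cases (b) and
(c), the identity $a_i=b_i$ gives
\[
\eta_i-\E\eta_i=\Big(\frac i{i+1}\Big)^{\alpha-\ve}(\xi_i-\E\xi_i).
\]
Moreover, $\eta_{i-1}$ is independent of $W_{i+1}$, and $\xi_{i+1}$ is
independent of $W_i$. Therefore
\begin{equation}\label{C1}
C_1=C_{-1}^{\mathsf T}=\begin{pmatrix}
0&0&0\\
\Cov(\zeta,\xi)&\rho&0\\
\Var\xi&\Cov(\eta,\zeta)&0
\end{pmatrix},
\qquad \rho=\lim_{i\to\infty}\Cov(\zeta_i,\zeta_{i+1}),
\end{equation}
where $\rho=0$ in case (b), and $\rho$ exists by (C) in case (c).

Since $\ve>0$, the terms of \eqref{Y} with $|S|\ge2$ tend to zero in
$L^2$. Summing the terms with $|S|=1$ over the circuits with $\min\pi=h$
produces the differential of $F_k$. Thus, up to a deterministic term and
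an error tending to zero in $L^2$,
\[
i^{-(\alpha k-\ve)}X_{k,i+h}\quad\text{equals}\quad
\sum_{j=0}^{[k/2]}c_{k,j}^{\mathsf T}W_{i+h+j},
\]
where $c_{k,j}\in\R^3$ is the gradient of $F_k(u_0,\dots,u_{[k/2]})$ in
$u_j$ at $(v,\dots,v)$. Hence the limits \eqref{sigma} exist, and
\[
\sigma_{k,l}(h)=\sum_{j,j'}c_{k,j}^{\mathsf T}\,C_{h+j'-j}\,c_{l,j'}.
\]
Sum over $h\in\Z$. The chain rule gives $\sum_jc_{k,j}=\nabla\mu_k(v)$,
and \eqref{closed} follows. \qed

\subsection{Applications}

{\it Identically distributed entries.} Take $\alpha=\ve=0$. Theorem
\ref{B}(i) then applies, with no need to check (C), to the Anderson model
($a_i=b_i=-1$ and $d_i$ i.i.d.) and to the Hatano--Nelson and birth-death
models with i.i.d.\ rows, provided all moments are finite.

\medskip
{\it Symmetric birth-death matrices.} Here case (c) holds with an affine
function $f(x,z)=c_0+c_1x+c_2z$. Under (H.2) with $\alpha>0$, condition
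(C) is then automatic. For $\ve=0$ take $g(x,z)=c_1x+c_2z$. For $\ve>0$
we have $\Cov(\zeta_i,\zeta_{i+1})\to c_1c_2\Var\xi$.

\medskip
The next formula, found in \cite{P} and \cite[Corollary 3.6]{Z} by
counting pairs of paths, now follows by differentiation.

\begin{corollary}\label{cor}
Assume case {\rm(b)} of {\rm(H.1)}, and {\rm(H.2)} with $\ve>0$ and
$d=0$. Then \eqref{limit} holds with
\[
\Lambda(k,l)=\frac{kl\,a^{k+l-2}}{\alpha(k+l)+1-2\ve}\times
\begin{cases}
\binom k{k/2}\binom l{l/2}\Var\xi,&k,l\text{ even},\\[3pt]
\binom{k-1}{(k-1)/2}\binom{l-1}{(l-1)/2}\Var\zeta,&k,l\text{ odd},\\[3pt]
0,&\text{otherwise}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Symmetry gives $v=(a,0,a)$ and $\Var\eta=\Var\xi$. By \eqref{C1}, the
matrix $\Sigma$ has $\Var\xi$ in its four corners, $\Var\zeta$ in its
centre, and zeros elsewhere. By \eqref{mu}, $\nabla\mu_k(v)$ equals
$\frac k2\binom k{k/2}a^{k-1}(1,0,1)$ for even $k$, and
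$k\binom{k-1}{(k-1)/2}a^{k-1}(0,1,0)$ for odd $k$. Substitute in
\eqref{closed}.
\end{proof}

{\it $\beta$-Hermite ensemble.} Here $a_i\sim\beta^{-1/2}\chi_{i\beta}$
and $d_i\sim N(0,2/\beta)$. Corollary \ref{cor} applies with
$\alpha=\ve=1/2$, $a=1$, $\Var\xi=1/(2\beta)$ and $\Var\zeta=2/\beta$.

\section{Discussions}\label{dis}

1. The proof of Theorem \ref{A} uses only the independence \eqref{gap}
and the moment bounds. Arguments based on blocks or martingales need
fewer moments for a given power $k$, but (H.2) provides all of them.

2. The boundary condition plays no role. We may replace the last diagonal
entry of $Q_n$ by $c_n+n^{\alpha-\ve}\zeta_n'$, where $c_n=O(n^\alpha)$
is deterministic and $\zeta_n'$ is a function of $R_n$ with moments
bounded in $n$. This changes at most one bounded term in each inner sum
of \eqref{key}. In particular, it covers the reflecting boundary of a
birth-death matrix, obtained by setting $b_n=0$.

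3. The large and moderate deviation principles in \cite[Section 4]{Z} are
separate results under stronger assumptions. We do not treat them.

\section{Appendix}

We show that (H.1) and (H.2) alone do not imply that $T_{1,n}$ converges
in law. Take $\alpha=1$ and any $\ve\in[0,1)$. Let $s_1,s_2,\dots$ be
independent uniform signs, and let $\theta_j=(-1)^m$ for
$m!\le j<(m+1)!$, $m\ge1$. Put
\[
a_i=b_i=i+\frac{s_i}3,\qquad d_i=i^{1-\ve}\zeta_i,
\]
where $\zeta_1=0$, $\zeta_{2j}=s_{2j}$ and
$\zeta_{2j+1}=\theta_js_{2j}$.

The possible values of the pairs $(a_{i-1},a_i)$, $i\ge1$, form a closed
discrete subset of $\R^2$, and each of them determines $i$ and $d_i$. By
Tietze's theorem, $d_i=f(a_{i-1},a_i)$ for a continuous $f$. So case (c)
of (H.1) holds. Assumption (H.2) holds with $v=(1,0,1)$, since the $W_i$
are uniformly bounded and converge in law to $(0,s_1,0)$.

For $n=2N+1$,
\[
\Var\Tr Q_n=\sum_{j=1}^N
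\big((2j)^{1-\ve}+\theta_j(2j+1)^{1-\ve}\big)^2 .
\]
Take $N=(m+1)!-1$ and let $m\to\infty$. The terms with $j<m!$ contribute
$o(n^{3-2\ve})$. For odd $m$, each remaining term is at most $1$, so
$\Var T_{1,n}\to0$. For even $m$, each remaining term is
$(4+o(1))(2j)^{2-2\ve}$, so $\Var T_{1,n}\to2/(3-2\ve)$. By the cumulant
bound in Theorem \ref{A} and (K3), $T_{1,n}$ tends in law to $0$ along
the first subsequence and to $N(0,2/(3-2\ve))$ along the second.

\begin{thebibliography}{99}

\bibitem{B} P. Billingsley, {\it Probability and Measure}, 3rd ed.,
Wiley, New York, 1995.

\bibitem{BCC} C. Bordenave, P. Caputo and D. Chafa\"{\i}, Spectrum of
large random reversible Markov chains: two examples, {\it ALEA} 7 (2010),
41--64.

\bibitem{DE02} I. Dumitriu and A. Edelman, Matrix models for beta
ensembles, {\it J. Math. Phys.} 43 (2002), 5830--5847.

\bibitem{DE06} I. Dumitriu and A. Edelman, Global spectrum fluctuations
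for the $\beta$-Hermite and $\beta$-Laguerre ensembles via matrix models,
{\it J. Math. Phys.} 47 (2006), 063302.

\bibitem{GK} I. Ya. Goldsheid and B. A. Khoruzhenko, The Thouless formula
for random non-Hermitian Jacobi matrices, {\it Israel J. Math.} 148
(2005), 331--346.

\bibitem{HR} W. Hoeffding and H. Robbins, The central limit theorem for
dependent random variables, {\it Duke Math. J.} 15 (1948), 773--780.

\bibitem{J88} S. Janson, Normal convergence by higher semiinvariants with
applications to sums of dependent random variables and random graphs,
{\it Ann. Probab.} 16 (1988), 305--312.

\bibitem{J21} S. Janson, A central limit theorem for $m$-dependent
variables, arXiv:2108.12263, 2021.

\bibitem{PF} L. Pastur and A. Figotin, {\it Spectra of Random and
Almost-Periodic Operators}, Springer, Berlin, 1992.

\bibitem{P} I. Popescu, General tridiagonal random matrix models,
limiting distributions and fluctuations, {\it Probab. Theory Related
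Fields} 144 (2009), 179--220.

\bibitem{T} K. D. Trinh, Global spectrum fluctuations for Gaussian beta
ensembles: a martingale approach, arXiv:1710.03921, 2017.

\bibitem{Z} D. Zhang, Tridiagonal random matrix: Gaussian fluctuations
and deviations, arXiv:1506.04580, 2015. Our statements about this paper
refer to the arXiv text.

\end{thebibliography}

\end{document}
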